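# Data-sparse approximants to the inverse of BEM matrices without shape regularity: the hyper-singular integral operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilized Galerkin matrix of the hyper-singular operator of the Laplacian on a Lipschitz polyhedron in $\mathbb R^3$, for continuous piecewise polynomials of fixed degree. Let $N$ be the number of unknowns and $h_0$ the smallest inradius of an element. On every conforming triangulation, with no condition on angles or element sizes, we approximate the inverse to accuracy $\varepsilon$ by a matrix built from sparse factors. It can be stored and applied at a cost of $N$ times a fixed power of $\log(1/(\varepsilon h_0))$. Under the maximum angle condition, we show that the inverse and the Cholesky factor have $\mathcal H$-matrix approximants with a storage bound of the same form. These use the standard octree and a block partition adapted to the mesh. Both are existence results: we do not bound the cost of constructing the approximants.

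## 1 Introduction

Boundary element matrices are dense, so large computations depend on formats that store them in almost linear space. One such format is that of $\mathcal H$-matrices [Hac15], which also provides approximate inversion and factorization. These operations can only succeed if the inverse and the triangular factors are themselves data-sparse. Faustmann, Melenk and Praetorius proved this for the simple-layer operator [FMP16] and for the hyper-singular operator [FMP17]. Their meshes are quasiuniform and shape regular.

On a polyhedron, however, solutions have edge singularities, and optimal convergence is obtained with elements that are long and thin along the edges [vPS90]. Two things then go wrong. The discrete Caccioppoli inequality of [FMP17] needs isotropic inverse estimates and elements that are small compared with the distance between two clusters. In addition, the usual admissibility condition leaves a near field of superlinear size [GGHS08]. For instance, if a cube is meshed by parallel needles that run across its faces, the near field has order $N^2$ entries.

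We show that the inverse of the hyper-singular matrix remains data-sparse without shape regularity. Theorem 2.1 holds on every conforming triangulation. Its approximant is assembled from sparse matrices and is not claimed to be an $\mathcal H$-matrix. Theorem 2.3 assumes the maximum angle condition of [BA76] and gives $\mathcal H$-matrix approximants to the inverse and to the Cholesky factor. It allows unstructured meshes, arbitrary aspect ratios, vertices of arbitrary valence, and arbitrary jumps in size between neighbors. In both theorems, small or thin elements enter the bounds only through the logarithm of the smallest inradius.

To our knowledge, earlier results on inverses assume shape regularity. Besides [FMP16, FMP17], they include the finite element results that began with [BH03], their extension to graded meshes [AFM21, AFM22], improved rank bounds [Ma23], and FEM-BEM couplings [FMPa20]. For stretched elements, the closest work is [GGHS08]. It gives a log-linear matrix-vector product for a model problem on edge-graded meshes, and does not treat the inverse. Compression in anisotropic wavelet bases [HR25] also concerns the operator itself.

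Our proofs replace the Caccioppoli iteration by polynomial approximation of the inverse, in the tradition of [DMS84], after preconditioning. Several other known ideas enter.

- The compression uses multipole-type expansions, together with integration along the direction of stretching as in [GGHS08].
- Sharp cut-offs cost only logarithms in $H^{1/2}$, as is familiar from substructuring [TW05].
- The preconditioner for Theorem 2.1 combines a binary space partition with free cuts [PY90] and nested dissection [LRT79].
- The bound for the block partition combines a theorem on small minors [FJTW12], sampling in the manner of [CS89], and a random choice of paths as in [Mat14].

Section 2 states the results. Section 3 compresses the Galerkin matrix, and Section 4 proves Theorem 2.1. Section 5 constructs a local preconditioner under the maximum angle condition. Sections 6 and 7 derive the $\mathcal H$-matrix approximations of the inverse and of the Cholesky factor.

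We write $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$. The constants $c,C$, and those hidden in $\lesssim$, $\simeq$ and $O(\cdot)$, depend only on $\Gamma$ and the polynomial degree $p$. In Theorem 2.3 and from Section 5 on, they also depend on the angle bound.

## 2 Main Results

### 2.1 Notation and setting

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$, scaled so that $\Gamma\subset(0,1)^3$. Finitely many Lipschitz graphs cover $\Gamma$. Hence geodesic and Euclidean distances are comparable. The scaled Poincaré and trace inequalities hold on balls in $\Gamma$, provided the ball on the right-hand side is enlarged by a fixed factor.

Let $V$ be the simple-layer operator with kernel $1/(4\pi|x-y|)$. The hyper-singular operator $W$ satisfies
$$\langle Wu,v\rangle=\langle V\operatorname{curl}_\Gamma u,\operatorname{curl}_\Gamma v\rangle .\tag{2.1}$$
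The stabilized form $a(u,v):=\langle Wu,v\rangle+\langle u,1\rangle\langle v,1\rangle$ satisfies $a(u,u)\simeq\|u\|_{1/2}^2$; see [SS11].

Let $\mathcal T$ be a conforming triangulation of $\Gamma$ into open triangles, with smallest inradius $h_0$. Let $S^{p,1}(\mathcal T)$ be the space of continuous piecewise polynomials of degree $p\ge1$. We denote the set of equispaced Lagrange nodes by $\mathcal I$, the nodal basis by $(\varphi_z)_{z\in\mathcal I}$, and nodal interpolation by $I_h$. Put
$$N:=|\mathcal I|,\qquad \mathbf W:=\big(a(\varphi_z,\varphi_{z'})\big)_{z,z'\in\mathcal I},\qquad L:=\log\frac1{\varepsilon h_0},$$
where $\varepsilon\in(0,1/2]$ is the prescribed accuracy. Affine scaling gives
$$|\mathcal T|\lesssim N\lesssim h_0^{-2},\qquad \|\mathbf W\|_2+\|\mathbf W^{-1}\|_2\lesssim h_0^{-2},\qquad \|u\|_1\lesssim h_0^{-1}\|u\|_0\quad (u\in S^{p,1}(\mathcal T)).\tag{2.2}$$

We call an error *negligible* if, for any fixed $A$, it can be made smaller than $e^{-AL}$ by enlarging the constants in the construction. Fixed powers of $N$ and $1/h_0$ do not affect this property.

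### 2.2 Approximation of $\mathbf W^{-1}$ on arbitrary triangulations

**Theorem 2.1.** *For every conforming triangulation $\mathcal T$ and every $\varepsilon\in(0,1/2]$ there exist*

1. *a symmetric matrix $\widetilde{\mathbf W}=\mathbf X\mathbf Z\mathbf X^T$, where $\mathbf X$ and $\mathbf Z$ have $O(NL^{11})$ nonzero entries,*
2. *an invertible lower triangular matrix $\mathbf G$ with $O(NL^6)$ nonzero entries, and a matrix $\mathbf R$ selecting $N$ coordinates, such that $\mathbf P:=\mathbf R(\mathbf G\mathbf G^T)^{-1}\mathbf R^T$ satisfies $\operatorname{spec}(\mathbf P\mathbf W)\subset[cL^{-3},CL^3]$,*
3. *a polynomial $\mathfrak p$ of degree $O(L^4)$,*

*such that*
$$\|\mathbf W^{-1}-\mathfrak p(\mathbf P\widetilde{\mathbf W})\mathbf P\|_2\le\varepsilon .$$
*This approximant is described by $O(NL^{11})$ numbers and can be applied to a vector in $O(NL^{15})$ arithmetic operations.*

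### 2.3 Approximation by blockwise low-rank matrices

**Definition 2.2 (cluster tree, blockwise rank).** A *cluster* of level $j$ is a nonempty intersection of $\mathcal I$ with a half-open dyadic cube of side $2^{-j}$. Clusters of different levels are regarded as different. Distinct nodes have distance $\gtrsim h_0$, so we may stop at a level $J=O(L)$ on which all clusters are singletons. This gives the usual octree. We number the nodes so that every cluster is an interval.

Let $P$ be a partition of $\mathcal I\times\mathcal I$ into products $\tau\times\sigma$ of clusters. A matrix has *blockwise rank $r$* if its restriction to every block of $P$ has rank at most $r$. It can then be stored with $r\sum_{\tau\times\sigma\in P}(|\tau|+|\sigma|)$ numbers.

**Theorem 2.3.** *Fix $\theta>0$ and assume that all angles of $\mathcal T$ are at most $\pi-2\theta$. For every $\varepsilon\in(0,1/2]$ there are a partition $P$ and a rank $r$ with*
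$$\sum_{\tau\times\sigma\in P}(|\tau|+|\sigma|)\lesssim NL^{15},\qquad r\lesssim L^{30},\tag{2.3}$$
*such that the following holds.*

1. *Both $\mathbf W$ and $\mathbf W^{-1}$ are within $\varepsilon$, in the spectral norm, of matrices of blockwise rank $r$. So is the inverse of every principal submatrix of $\mathbf W$, extended by zero.*
2. *Let $\mathbf W=\mathbf C\mathbf C^T$ be the Cholesky decomposition. There is a lower triangular matrix $\mathbf C_{\mathcal H}$ of blockwise rank $r$ with*
$$\|\mathbf C-\mathbf C_{\mathcal H}\|_2\le\varepsilon,\qquad \|\mathbf W-\mathbf C_{\mathcal H}\mathbf C_{\mathcal H}^T\|_2\le\varepsilon.$$

**Remark 2.4 (size of the bounds).** If $h_0\ge N^{-C}$, as on algebraically graded meshes, then $L\simeq\log(N/\varepsilon)$ and both theorems give log-linear storage. The exponents are large and have not been optimized. On quasiuniform meshes, the ranks obtained in [FMP17] are much smaller.

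**Remark 2.5 (saddle point formulation).** Let $\mathbf b=(\langle\varphi_z,1\rangle)_z$. The leading $N\times N$ block of the inverse of the saddle point matrix in [FMP17] equals
$$\mathbf W^{-1}-\frac{\mathbf W^{-1}\mathbf b\mathbf b^T\mathbf W^{-1}}{\mathbf b^T\mathbf W^{-1}\mathbf b}.$$
The results on $\mathbf W^{-1}$ therefore carry over after a correction of rank one.

## 3 Compression of the Galerkin matrix

In this section $\mathcal T$ is arbitrary. We split the operator into dyadic scales $\delta=2^{-j}$ with $|j|\lesssim L$, and express each part through densities on the mesh edges. Edges that cannot be distinguished at scale $\delta$ are then merged by the following lemma.

**Lemma 3.1 (bundles).** *Consider $n$ segments in a face of $\Gamma$, any two of which meet at most in a common endpoint. They can be cut into $O(nL)$ fragments, which are grouped into bundles. Each bundle has an axis, which is a point or a subsegment of one of the segments, and the following holds.*

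1. *All fragments of a bundle lie within distance $8\delta$ of its axis.*
2. *A ball of radius $r\ge\delta$ meets $O(Lr^2/\delta^2)$ axes.*
3. *For each bundle and each $\nu\in\mathbb N$ there is a space of functionals of dimension $O(\nu^2)$ with the following property. For every measure $\mu$ with polynomial densities of degree $\le p$ on the fragments, the space contains a functional $\tilde\mu$, depending linearly on $\mu$, such that for all entire $f$*
$$|\mu(f)-\tilde\mu(f)|\le2^{-\nu}\|\mu\|\sup\{|f(x+\zeta)|:x\in\text{axis},\ \zeta\in\mathbb C^2,\ |\zeta|\le16\delta\}.$$

**Proof.** Choose coordinates in the face. We treat the segments with slope in $[-1,1]$; for the others, exchange the coordinates.

Suppose a segment lies over $[a,b]$. Take the maximal dyadic intervals $I$ with $|I|\ge\delta$ and $3I\subset[a,b]$, where $3I$ is the concentric dilate. Each lies within $O(|I|)$ of $a$ or $b$, so there are $O(1)$ of each length. The parts of the segment over these intervals are its *long* fragments. At most two *end* fragments remain. Each contains an endpoint and has length at most $4\sqrt2\,\delta$.

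End fragments form a bundle if these endpoints lie in the same square of the $\delta$-grid. One of the endpoints is taken as the axis. Long fragments form a bundle if they have the same $I$ and their heights at the midpoint of $I$ lie in the same interval $[m\delta,(m+1)\delta)$. One of the fragments is taken as the axis.

The height difference of two segments that span $3I$ is affine and does not change sign on $3I$. Therefore
$$\text{on }2I\text{ it lies between }\tfrac13\text{ and }\tfrac53\text{ times its value at the midpoint.}\tag{3.1}$$
This proves (1).

For (2), there are $O(L)$ possible lengths of $I$. For each length, $O(r/\delta)$ intervals are relevant, and by (3.1) each allows $O(r/\delta)$ values of $m$. The ball also contains $O(r^2/\delta^2)$ point axes.

For (3), let the axis be $t\mapsto(t,\ell(t))$, $t\in I$. A fragment has the form $(t,\ell(t)+s(t))$ with $s$ affine and $|s|\le2\delta$. Replace $f$ by its Taylor polynomial of degree $\nu$ in $s$. The resulting functional lies in the span of
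$$f\mapsto\int_I t^i\,\partial_2^kf(t,\ell(t))\,dt,\qquad i\le p+\nu,\quad k\le\nu .$$
For a point axis, use the Taylor polynomial at that point. In both cases Cauchy's estimate bounds the error. ∎

Apply the lemma to the mesh edges of each face, at each scale $\delta$. The *tube* of a bundle is the open geodesic neighborhood of its axis of radius $\Lambda\delta$. Here $\Lambda\simeq L^2$ is fixed in the next proof.

**Proposition 3.2.** *Up to negligible errors, $\mathbf W$ has the following two representations.*

*(a) $\mathbf b\mathbf b^T+\sum_U\mathbf W_U$, where $U$ runs over the tubes. Each $\mathbf W_U$ is symmetric of rank $O(L^2)$, and its nonzero rows belong to nodes of elements that meet $U$.*

*(b) $\mathbf X\mathbf Z\mathbf X^T$, where $\mathbf Z$ is symmetric and $\mathbf X,\mathbf Z$ have $O(NL^{11})$ nonzero entries.*

**Proof.** *Step 1: scales.* By (2.1), it suffices to treat $\langle Vu,v\rangle$ for discontinuous piecewise polynomials of degree $\le p$, with $u$ supported in one face $F$. We take real parts and symmetrize at the end. In coordinates with $F\subset\{x_3=0\}$,
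$$Vu(y)=\frac1{8\pi^2}\int_{\mathbb R^2}\frac{\hat u(\xi)}{|\xi|}\,e^{i\xi\cdot y'-|\xi||y_3|}\,d\xi,\qquad y=(y',y_3).$$
Insert a partition of unity $1=\sum_{j\in\mathbb Z}\chi(2^{-j}|\xi|)$, where $\chi$ is of Gevrey class 2 and supported in $[1/2,2]$.

The terms with $|j|>j_0$ add up to the potential of a density whose Newtonian energy is $\lesssim2^{-j_0}\|u\|_0^2$. By the Cauchy–Schwarz inequality for this energy, they are negligible for a suitable $j_0=O(L)$. Fix this $j_0$ and one of the remaining scales $\delta=2^{-j}$.

*Step 2: reduction to edges.* Let $T$ be a plane polygon and $q$ a polynomial of degree $\le p$. Let $\omega\in\mathbb C^3$ have tangential part $\omega'\ne0$, and put $b=\overline{\omega'}/|\omega'|^2$. The divergence theorem gives
$$\int_Tq\,e^{\omega\cdot x}\,dx=\int_{\partial T}(b\cdot n)\sum_{k=0}^p\big((-b\cdot\nabla)^kq\big)\,e^{\omega\cdot x}\,ds .\tag{3.2}$$
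Apply this with $\omega=(-i\xi,0)$ and expand in monomials of $b$. The part of $Vu$ at scale $\delta$ becomes a sum of $O(1)$ terms
$$\int\kappa(y-x)\,d\mu(x),\qquad \kappa(z)=\int\chi(\delta|\xi|)\,m(\xi)\,e^{i\xi\cdot z'-|\xi||z_3|}\,d\xi .$$
Here $m$ is homogeneous of bounded degree and real analytic away from $0$. The measure $\mu$ has polynomial densities on the edges, each depending linearly on $u$ on the adjacent elements, and $\|\mu\|\le e^{CL}\|u\|_0$.

Rescale to $\delta=1$. For $|\zeta|\le32$, the function $\chi(|\xi|)m(\xi)e^{i\xi\cdot\zeta-|\xi||z_3|}$ obeys uniform Gevrey bounds with prefactor $e^{-|z_3|/4}$. The decay of its Fourier transform gives
$$|\kappa(z+\zeta)|\le e^{CL}\exp\big(-c\sqrt{|z|/\delta}\big),\qquad \zeta\in\mathbb C^2\times\{0\},\quad|\zeta|\le32\delta .\tag{3.3}$$

*Step 3: proof of (a).* Split $\mu$ into its parts on the bundles. For each part, restrict $y$ to the tube and replace the part by its approximant from Lemma 3.1(3). By (3.3), both errors are negligible if $\Lambda=CL^2$ and $\nu=\lceil CL\rceil$ with $C$ large. The resulting bilinear form has rank $O(L^2)$ and involves only elements that meet the tube.

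*Step 4: proof of (b).* Let $v$ be supported in a face $F'$. Cut the elements of $F'$ along the plane of $F$ where they cross it, and treat the two sides separately. On the side $\pm y_3\ge0$ we may replace $|y_3|$ by $\pm y_3$.

The vector $\omega=(i\xi,\mp|\xi|)$ has orthogonal real and imaginary parts of equal length. Its component tangential to $F'$ therefore has length at least $|\xi|$, and (3.2) also applies in $y$. We obtain $O(1)$ terms
$$\iint\kappa(y-x)\,d\mu(x)\,d\mu'(y),$$
where $\mu'$ is carried by the $O(N)$ edges of the cut elements. Now $\kappa$ is entire, and (3.3) holds for $\pm z_3\ge0$ and $\zeta\in\mathbb C^3$ with $|\zeta|\le32\delta$.

Form bundles for $\mu'$ as well. Drop all pairs of bundles whose axes have distance greater than $\Lambda\delta$, and use the approximants of Lemma 3.1(3) in the remaining pairs. The error is negligible. The bundle coefficients are obtained from $u$ and $v$ by matrices with $O(NL^3)$ entries per scale. Each remaining pair needs a coupling matrix with $O(L^4)$ entries.

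It remains to count these pairs. On each axis, mark the endpoints and the point, if any, where it crosses the plane of the other face. We claim that in every remaining pair, a marked point of one axis lies within $C\Lambda\delta$ of the other axis.

- If the faces are coplanar, the axes do not cross, so their distance is attained at an endpoint.
- If the planes are parallel and distinct, then $\Lambda\delta\gtrsim1$ and the claim is trivial.
- Otherwise, let $d$ be the distance to the common line of the planes, and $\Pi$ the orthogonal projection onto that line. Then $|x-y|\simeq d(x)+d(y)+|\Pi x-\Pi y|$. Parametrize a piece of each axis between marked points. On the parameter rectangle, the right-hand side is an affine function plus the modulus of an affine function. It attains its minimum on the boundary, which proves the claim.

There are $O(NL)$ marked points per scale. By Lemma 3.1(2), there are $O(NL\cdot L\Lambda^2)=O(NL^6)$ pairs per scale. Summing over the $O(L)$ scales gives (b). ∎

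## 4 Approximation of the inverse on arbitrary triangulations

We show that, up to logarithms, $\mathbf W$ is spectrally equivalent to a Schur complement of a sparse matrix. This sparse matrix also has a sparse Cholesky factor.

### 4.1 A truncated norm

Discontinuous functions need not lie in $H^{1/2}(\Gamma)$. We measure them in the norm
$$\|g\|_*^2:=\|g\|_0^2+\int_\Gamma\int_\Gamma\frac{|g(x)-g(y)|^2}{(|x-y|+h_0^2)^3}\,ds_x\,ds_y .$$

**Lemma 4.1.**

1. *$\|u\|_*\simeq\|u\|_{1/2}$ for $u\in S^{p,1}(\mathcal T)$.*
2. *If at most $m$ of the functions $g_i$ are nonzero at almost every point, then $\|\sum g_i\|_*^2\le2m\sum\|g_i\|_*^2$.*
3. *$\|g\|_*^2\lesssim L\|g\|_{L^\infty}\|g\|_{BV(\Gamma)}$. In particular, for a plane convex set $K\subset\Gamma$ and a polynomial $q$ of degree $\le p$,*
$$\|1_Kq\|_*^2\lesssim L\operatorname{diam}(K)\sup_K|q|^2 .$$
4. *If a seminorm satisfies $|w|^2\le A\|w\|_0\|w\|_1$ on $H^1(\Gamma)$, then $|u|^2\lesssim AL\|u\|_{1/2}^2$ on $S^{p,1}(\mathcal T)$.*

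**Proof.** (1) The part $|x-y|<h_0^2$ of the Slobodeckij integral is $\lesssim h_0^2\|u\|_1^2\lesssim\|u\|_0^2$.

(2) For almost all $x,y$, at most $2m$ of the differences $g_i(x)-g_i(y)$ are nonzero.

(3) In charts one obtains $\iint_{|x-y|<r}|g(x)-g(y)|\lesssim r^3\|g\|_{BV}$. Sum over the $O(L)$ dyadic values of $r$ between $h_0^2$ and $2$. On every line in the plane of $K$, the function $1_Kq$ has variation $\lesssim\sup_K|q|$. Hence $\|1_Kq\|_{BV}\lesssim\operatorname{diam}(K)\sup_K|q|$.

(4) Diagonalize the $H^1$ inner product relative to the $L^2$ inner product. This gives $u=\sum_{j\ge0}u_j$ with $\|u_j\|_1\simeq2^j\|u_j\|_0$ and $\sum2^j\|u_j\|_0^2\simeq\|u\|_{1/2}^2$. Apply the triangle and Cauchy–Schwarz inequalities to the $O(L)$ terms with $2^j\le h_0^{-2}$. The sum $w$ of the remaining terms satisfies $\|w\|_0\|w\|_1\lesssim h_0^2\|u\|_1^2\lesssim\|u\|_0^2$. ∎

Two inequalities will supply the hypothesis of (4). Since $|s-t|^2\le2\big|s|s|-t|t|\big|$, every absolutely continuous $f$ satisfies
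$$|f(b)-f(a)|^2\le4\int_a^b|f||f'| .\tag{4.1}$$
Next, let $D$ be a plane convex set with $|D|\gtrsim(\operatorname{diam}D)^2$, let $m_Dw$ be the mean of $w$ over $D$, and let $\gamma\subset\overline D$ be a segment. The multiplicative trace inequality and Poincaré's inequality give
$$\|w-m_Dw\|_{L^2(\gamma)}^2\lesssim\|w\|_{L^2(D)}\|\nabla w\|_{L^2(D)} .\tag{4.2}$$

### 4.2 A tree of convex cells

Fix a triangulation $\mathcal Q_0$ of $\Gamma$, independently of $\mathcal T$. Let $\mathcal Q_{j+1}$ arise from $\mathcal Q_j$ by splitting each triangle into four at its edge midpoints.

A *chord* of an open triangle $Q\in\mathcal Q_j$ is a set $\overline Q\cap e$, where $e$ is an edge of $\mathcal T$ that meets $Q$ and has no endpoint in $\overline Q$. The chords of $Q$ are pairwise disjoint. A *cell* of $Q$ is a component of $Q$ minus some of its chords. Cells are convex.

Each chord cuts off a closed *corner triangle*, whose apex is a corner of $Q$. If the chord passes through a corner, we choose one of the two possibilities. Since the chords are disjoint, two corner triangles are nested or disjoint. In particular, the corner triangles do not cover $Q$.

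We build a tree with root $\Gamma$, whose sons are the triangles of $\mathcal Q_0$. A member $K$ of the tree that is a cell of $Q\in\mathcal Q_j$ is treated as follows.

- If $K$ meets chords of $Q$, these form three nested families, one for each apex. Split $K$ in two along the median chord of the largest family.
- Otherwise, if $K$ lies in one element of $\mathcal T$, or if $j=j_1:=\lceil CL\rceil$ with $C$ large, then $K$ is a leaf.
- Otherwise, the sons of $K$ are the nonempty sets $K\cap Q'$ with $Q'\in\mathcal Q_{j+1}$. Each is a cell of $Q'$.

Along a branch there are $O(\log N)$ splits for each $j$, so the depth is $O(L^2)$.

For each $j$ there are only $O(N)$ pairs $(e,Q)$ such that $e$ has an endpoint in $\overline Q$. A cell that meets no chord and lies in no element meets such an edge. Every chord used on level $j+1$ comes from such an edge and is used once. Level $0$ has $O(N)$ chords. Hence the tree has $O(NL)$ members.

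For each leaf $K$, choose an element $T_K$ that meets $K$. Given $u\in S^{p,1}(\mathcal T)$, let $q_K$ be the polynomial that agrees with $u$ on $T_K$. Put $q_\Gamma=0$. For all other $K$, let $q_K$ be a free polynomial of degree $\le p$. Writing $K^+$ for the father of $K$, define
$$E(u,q):=\sum_{K\ne\Gamma}\frac{\operatorname{diam}K}{|K|}\,\|q_K-q_{K^+}\|_{L^2(K)}^2\simeq\sum_{K\neq\Gamma}\operatorname{diam}(K)\sup_K|q_K-q_{K^+}|^2 .$$
The equivalence follows from affine invariance and John's ellipsoid theorem.

**Proposition 4.2.** *For all $u\in S^{p,1}(\mathcal T)$,*
$$L^{-3}\|u\|_{1/2}^2\lesssim\min_qE(u,q)\lesssim L^3\|u\|_{1/2}^2 .$$

**Proof.** On a leaf $K$, either $u=q_K$ or $|u-q_K|\lesssim2^{-j_1}h_0^{-C}\|u\|_0$. These differences are negligible relative to $\|u\|_0$, and we omit them.

*Step 1: lower bound.* Telescoping gives $u=\sum_{K\ne\Gamma}1_K(q_K-q_{K^+})$. The overlap of this sum is $O(L^2)$. Lemma 4.1(1)–(3) yield $\|u\|_{1/2}^2\lesssim L^3E(u,q)$ for every $q$.

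*Step 2: reduction to segments.* Let $\gamma(K)\subset\overline K$ be a segment of length at least $\frac12\operatorname{diam}K$ that starts at a maximum point of $|q_K-q_{K^+}|$. Norm equivalence for polynomials on this segment gives
$$\operatorname{diam}(K)\sup_K|q_K-q_{K^+}|^2\lesssim\|u-q_K\|_{L^2(\gamma(K))}^2+\|u-q_{K^+}\|_{L^2(\gamma(K))}^2 .$$
It therefore suffices to choose $q_K$, for each cell $K$ that is not a leaf, and to bound $\|u-q_K\|_{L^2(\gamma)}^2$ for $O(1)$ arbitrary segments $\gamma\subset\overline K$.

We will bound each such quantity by $C|u|_{K,\gamma}^2$, where $|\cdot|_{K,\gamma}$ is a seminorm with
$$|w|_{K,\gamma}^2\lesssim\|w\|_{L^2(D_K)}\|\nabla w\|_{L^2(D_K)}\qquad(w\in H^1(\Gamma)).\tag{4.3}$$
The sets $D_K$ will have overlap $O(L^2)$.

*Step 3: cells in a corner triangle.* Suppose $K$ lies in the corner triangle of a chord $e_K\subset\partial K$. Let $\Pi$ be the projection onto $e_K$ parallel to the angle bisector at the apex. This direction is uniformly transversal to $e_K$, and $|e_K|\gtrsim\operatorname{diam}K$. By convexity, $[x,\Pi x]\subset\overline K$ for $x\in\overline K$.

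Choose $q_K=u\circ\Pi$ and $D_K=K$. This is a polynomial because $e_K$ lies on a mesh edge. Put $b=\max_{x\in\gamma}|x-\Pi x|$.

If $|\gamma|\ge4b$, then $|\Pi\gamma|\ge|\gamma|/2$. Integrating (4.1) over the fibers of $\Pi$ gives (4.3) for $|w|_{K,\gamma}:=\|w-w\circ\Pi\|_{L^2(\gamma)}$.

If $|\gamma|<4b$, choose a segment $\gamma'$ with $\Pi\gamma\subset\gamma'\subset e_K$ and $|\gamma'|\simeq b$. The set $D=\operatorname{conv}(\gamma\cup\gamma')\subset\overline K$ has diameter $\lesssim b$ and area $\gtrsim b^2$. Since $u$ is a polynomial on $\gamma'$,
$$\|u-q_K\|_{L^2(\gamma)}^2\lesssim\|u-m_Du\|_{L^2(\gamma)}^2+\|u-m_Du\|_{L^2(\gamma')}^2=:|u|_{K,\gamma}^2 .$$
Now (4.2) gives (4.3).

*Step 4: the other cells.* Every other cell of $Q$ contains the nonempty open set obtained by removing all corner triangles from $Q$. These cells therefore lie on one branch of the tree, and there are $O(\log N)$ of them for each $Q$. Choose $q_K=m_Qu$ and $D_K=Q$, and use (4.2).

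*Step 5: summation.* The sets $D_K$ have overlap $O(L^2)$. For the root, use the trace inequality $\|w\|_{L^2(\gamma)}^2\lesssim\|w\|_0\|w\|_1$. Keep the segments fixed and add the squared seminorms. The resulting seminorm satisfies the hypothesis of Lemma 4.1(4) with $A=O(L^2)$. This proves the upper bound. ∎

### 4.3 Nested dissection

Let $\mathbf S$ be the matrix of the quadratic form $E$. Its variables are the nodal values of $u$ and the coefficients of the free polynomials. It is positive definite, since $E(u,q)=0$ forces $q=0$, and also $u=0$ by Proposition 4.2.

We use the following result of [LRT79], which applies by the separator theorem of [GHT84]. The $n$ vertices of a graph embedded in a fixed surface can be ordered so that
$$\sum_vc(v)=O(n\log n).\tag{4.4}$$
Here $c(v)$ counts the later vertices that are joined to $v$ by a path whose interior vertices all precede $v$. Recall that, for the graph of a positive definite matrix, only such vertices can give nonzero off-diagonal entries in column $v$ of the Cholesky factor.

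**Lemma 4.3.** *In a suitable ordering, the Cholesky factor of $\mathbf S$ has $O(NL^6)$ nonzero entries.*

**Proof.** Call the nonempty intersections of leaves with elements *pieces*. A leaf of $Q$ meets only edges with an endpoint in $\overline Q$, so there are $n=O(NL)$ pieces. Join two pieces if they share a boundary segment. This graph embeds in $\Gamma$, and we order it as in (4.4).

Assign to each variable a set of pieces. For a coefficient of $q_K$, take the pieces in $K$. For a nodal value $u(z)$, take the pieces in $\operatorname{supp}\varphi_z$. These sets are connected in the graph. Each piece belongs to at most $d=O(L^2)$ of them. Two variables are coupled in $\mathbf S$ only if their sets share a piece.

Order the variables by the last pieces of their sets. Let the variable $x$ have last piece $v$, and let $y$ give a nonzero entry below the diagonal in column $x$. Then $x$ is joined to $y$ by a path through variables that precede $x$. The sets of these variables and of $x$ have a connected union. This union contains $v$, contains no later piece, and meets the set of $y$.

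The set of $y$ is connected and contains a piece that is not earlier than $v$. It must therefore contain $v$ or one of the pieces counted by $c(v)$. So column $x$ has at most $d(c(v)+1)$ entries. At most $d$ variables have last piece $v$, and the total is $O(d^2n\log n)=O(NL^6)$. ∎

**Proof of Theorem 2.1.** Take $\widetilde{\mathbf W}$ from Proposition 3.2(b) and $\mathbf S=\mathbf G\mathbf G^T$ from Lemma 4.3. Let $\mathbf R$ select the nodal variables. Then $\mathbf P^{-1}$ is the matrix of $u\mapsto\min_qE(u,q)$, so Proposition 4.2 gives the spectral bounds. Since $\mathbf W-\widetilde{\mathbf W}$ is negligible, they also hold for $\mathbf P\widetilde{\mathbf W}$, up to a factor of two.

If $\operatorname{spec}(\mathbf P\widetilde{\mathbf W})\subset[\alpha,\beta]$ with $\alpha>0$, Chebyshev polynomials provide $\mathfrak p$ with
$$\deg\mathfrak p\lesssim L\sqrt{\beta/\alpha},\qquad \max_{t\in[\alpha,\beta]}|1-t\,\mathfrak p(t)|\ \text{ negligible}.\tag{4.5}$$
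The matrix $\mathbf P\widetilde{\mathbf W}$ is self-adjoint in the inner product given by $\widetilde{\mathbf W}$. By (2.2), $\mathbf W^{-1}-\mathfrak p(\mathbf P\widetilde{\mathbf W})\mathbf P$ is therefore negligible. Here $\beta/\alpha\lesssim L^6$, so the degree is $O(L^4)$. ∎

## 5 A local preconditioner

From now on all angles of $\mathcal T$ are at most $\pi-2\theta$.

For a cluster $\tau$ of level $j$, let $B_\tau$ be the open geodesic ball of radius $C_02^{-j}$ around one of its nodes, with $C_0$ a large constant. Let $\mathcal F$ be the indexed family consisting of these balls, the tubes of Section 3, and the elements. We call its members *patches*. They are open and connected.

A matrix is *$w$-local* if it has the form $\sum_{f\in\mathcal F}\mathbf X_f\mathbf Y_f^T$, where $\mathbf X_f,\mathbf Y_f\in\mathbb R^{N\times w}$ have nonzero rows only at nodes of elements that meet $f$. By Proposition 3.2(a), $\mathbf W$ is $O(L^2)$-local up to a negligible error. The main result of this section is a preconditioner with the same structure.

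**Proposition 5.1.** *For every nonempty $\rho\subset\mathcal I$ there is a symmetric $O(L)$-local matrix $\mathbf P_\rho$, supported in $\rho\times\rho$, with*
$$\operatorname{spec}\big(\mathbf P_\rho|_{\rho\times\rho}\,\mathbf W|_{\rho\times\rho}\big)\subset[cL^{-7},CL].$$

The proof is given at the end of the section. We begin by showing that nodes can approach an element only near its own nodes.

**Lemma 5.2.** *For $T\in\mathcal T$ and $x\in\overline T$, we have $\operatorname{dist}(x,\mathcal I\cap\overline T)\lesssim\operatorname{dist}(x,\mathcal I)$.*

**Proof.** The nodes are the vertices of the mesh obtained by splitting each element into $p^2$ similar triangles. Let $g$ be the piecewise linear interpolant of $f=\operatorname{dist}(\cdot,\mathcal I\cap\overline T)$ on that mesh. In each triangle, the derivatives of $g$ along the two edges at the largest angle are at most $1$ in modulus. Hence $g$ is $C$-Lipschitz. It vanishes on $\overline T$, so for every node $z$,
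$$f(x)\le|x-z|+f(z)=|x-z|+g(z)-g(x)\lesssim|x-z|.\qquad∎$$

### 5.1 Strips

In each element $T$, call a shortest edge the *base*, and denote its length by $t_T$. The other two edges are the *sides*. The angles at the base lie in $[\theta,\pi-\theta]$. Call $T$ *thin* if $t_T\le\kappa_0\operatorname{diam}T$, where $\kappa_0=\kappa_0(\theta)$ is small.

Join two thin elements of the same face if they share an edge that is a side of both. The components of this graph are paths and cycles. Walk along each component and cut off a *strip* $M=(T_1,\dots,T_n)$ as soon as $\sum t_{T_i}\ge\kappa_0H_M$, where $H_M$ is the length of its first side. Any remainder of the component is also a strip. In these strips $\sum t_{T_i}\le3\kappa_0H_M$. An element that is not thin forms a strip by itself.

Let $e_i=[a_i,b_i]$, $i=0,\dots,n$, be the consecutive sides of a strip, labeled so that $a_i=a_{i-1}$ or $b_i=b_{i-1}$. Interpolate $a_i$ and $b_i$ linearly in the index. The strip is then parametrized by
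$$\Phi(\lambda,\mu)=(1-\lambda)a(\mu)+\lambda b(\mu),\qquad(\lambda,\mu)\in[0,1]\times[0,n].$$
On each element, $\lambda$ is an affine function, and the nodes have $\lambda\in\{0,1/p,\dots,1\}$.

**Lemma 5.3.** *Let $M$ be a strip and $H=H_M$. The segments $\Phi(\cdot,\mu)$ have length $\simeq H$, the curves $\Phi(\lambda,\cdot)$ have length $\lesssim H$, and the Jacobian of $\Phi$ is $\simeq H|\partial_\mu\Phi|$. For $\mu\le\mu'$,*
$$|\Phi(\lambda,\mu)-\Phi(\lambda',\mu')|\gtrsim H|\lambda-\lambda'|+\int_\mu^{\mu'}|\partial_\mu\Phi(\lambda,s)|\,ds .\tag{5.1}$$
*Moreover, every ball of radius $r$ meets $O(1)$ strips with $H_M\in[r,2r]$.*

**Proof.** In a strip of thin elements, all segments $\Phi(\cdot,\mu)$ make an angle $O(\kappa_0)$ with $e_0$. Consecutive elements lie on opposite sides of their common edge. Hence all vectors $\partial_\mu\Phi$ lie in one convex cone, whose directions make angles in $[\theta/2,\pi-\theta/2]$ with $e_0$. For small $\kappa_0$, the two families of directions are uniformly transversal. This gives (5.1) and the Jacobian bound. For a single element, the same follows from the bounds on the base angles.

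For the last statement, we charge each strip to a nearby object of size $H$.

- A completed strip, or an element that is not thin, has area $\gtrsim H^2$.
- A remainder that follows a completed strip is adjacent to a strip of area $\gtrsim H^2$ and of comparable size.
- A remainder that is a whole component is not a cycle, by (5.1). Its first side $e_0$ then lies on an edge of $\Gamma$, or belongs to an element that is not thin, or is the base of the neighboring element. In the last two cases, that neighbor has area $\gtrsim H^2$ within distance $H$ of $e_0$.

Each object is charged $O(1)$ times. Comparing areas, or lengths along the edges of $\Gamma$, gives the bound. ∎

For a function $f$ of one variable, let $|f|_{\rm var}^2$ be the supremum of $\sum_i|f(s_{i+1})-f(s_i)|^2$ over increasing sequences $(s_i)$. The norm $\|f\|_{\rm var}:=\sup|f|+|f|_{\rm var}$ is submultiplicative.

Let $M$ be a strip, or a run of consecutive elements of a strip, in which case we keep the same $H$. Let $e_M$ be its first side. Define
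$$\|g\|_M^2:=H\sup_\lambda\|g\circ\Phi(\lambda,\cdot)\|_{\rm var}^2,\qquad|w|_M^2:=H\int_0^1|w\circ\Phi(\lambda,\cdot)|_{\rm var}^2\,d\lambda .$$

**Lemma 5.4.** *For $w\in H^1(\Gamma)$, $u\in S^{p,1}(\mathcal T)$ and continuous $g$,*

1. $|w|_M^2\lesssim\int_M|w||\nabla w|$,
2. $\|u\|_M^2\lesssim|u|_M^2+\|u\|_{L^2(e_M)}^2$,
3. $\|I_hg\|_M\lesssim\|g\|_M$,
4. $\|1_Mu\|_*^2\lesssim L^3\|u\|_M^2$.

**Proof.** Statement (1) follows from (4.1) and the Jacobian bound. Statement (2) follows by norm equivalence, since $u\circ\Phi(\cdot,\mu)$ and its increments in $\mu$ are polynomials of degree $\le p$ in $\lambda$.

For $v\in S^{p,1}(\mathcal T)$, put $v_i(\lambda)=v(\Phi(\lambda,i))$, and write
$$v=v_{i-1}(\lambda)+r_i\quad\text{on }T_i .\tag{5.2}$$
Each $r_i$ is a polynomial of degree $\le p$.

For (3), take $v=I_hg$. Then $v_i$ interpolates $g\circ\Phi(\cdot,i)$ at $\lambda=0,1/p,\dots,1$. This bounds the contribution of the first term in (5.2). The nodal values of $r_i$ are increments of $g\circ\Phi(\lambda,\cdot)$ within $[i-1,i]$, at the same values of $\lambda$. Thus $H\sum_i\sup|r_i|^2\lesssim\|g\|_M^2$. Since $r_i\circ\Phi$ has bounded degree in $\mu$, this bounds the second term.

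For (4), take $v=u$. We have $H\sum_i\sup|r_i|^2\lesssim\|u\|_M^2$, so Lemma 4.1(2),(3) bound $\sum_i1_{T_i}r_i$. With $i_k=2^k\lfloor i/2^k\rfloor$, write
$$v_i=v_0+\sum_k(v_{i_k}-v_{i_{k+1}}).$$
This expresses the remaining part as a sum of functions $1_{M'}\,q(\lambda)$, where $M'$ runs over $M$ and its dyadic runs of elements. The overlap is $O(L)$. For each $k$, the nonzero polynomials $q$ are increments over disjoint intervals. Hence $H\sum\sup|q|^2\lesssim L\|u\|_M^2$ in total.

Each $M'$ has perimeter $\lesssim H$ and area $\lesssim H^2$, and $|\nabla\lambda|\lesssim1/H$ by (5.1). So $\|1_{M'}q(\lambda)\|_{BV}\lesssim H\sup|q|$. Lemma 4.1(2),(3) complete the proof. ∎

### 5.2 Cut-offs

Let $\Psi_j$ be the set of trilinear hat functions of the grid $2^{-j}\mathbb Z^3$ that are positive at some node. Put $X_\rho=\operatorname{span}\{\varphi_z:z\in\rho\}$. The next lemma shows that the discrete cut-offs $u\mapsto I_h(\psi u)$ are stable up to spaces of small dimension.

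**Lemma 5.5.** *Let $j\ge0$. There are spaces $G_\psi\subset I_h(\psi X_\rho)$, $\psi\in\Psi_j$, of dimension $O(L)$ such that*
$$\sum_{\psi\in\Psi_j}\ \min_{g\in G_\psi}\|I_h(\psi u)-g\|_{1/2}^2\lesssim L^6\|u\|_{1/2}^2\qquad(u\in X_\rho).$$

**Proof.** *Step 1: localization.* Let $\delta=2^{-j}$. Let $B$ be the intersection of $\Gamma$ with the ball of radius $4\delta$ around the center of $\psi$. For each strip $M$ whose closure meets $\operatorname{supp}\psi$, let $M'$ be the shortest run containing all its elements whose closures meet $\operatorname{supp}\psi$.

By (5.1), every element of $M'$ has distance $\lesssim\delta$ from $\operatorname{supp}\psi$, and this support contains a node. By Lemma 5.2, each element therefore belongs to such a run for only $O(1)$ functions $\psi\in\Psi_j$.

Define a seminorm by
$$|w|_\psi^2:=|w|_{H^{1/2}(B)}^2+\sum_M|w|_{M'}^2+\sum_{H_M\le\delta}\frac{H_M^2}{\delta^2}\,\|w-m_Bw\|_{L^2(e_{M'})}^2 .$$
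Put $\bar w=w-m_Bw$. Apply the trace inequality at scale $H_M$ to each term of the last sum, and use the counting bound of Lemma 5.3. With fixed enlargements $B'\subset B''$ of $B$, that sum is
$$\lesssim\int_{B'}\big(\delta^{-1}\bar w^2+|\bar w||\nabla w|\big)\lesssim\|w\|_{L^2(B'')}\|\nabla w\|_{L^2(B'')} .$$
The balls have bounded overlap. Lemma 5.4(1) and Lemma 4.1(4) now give
$$\sum_{\psi\in\Psi_j}|u|_\psi^2\lesssim L\|u\|_{1/2}^2 .\tag{5.3}$$

*Step 2: stability on a subspace.* By Lemma 5.3, only $O(L)$ of the strips under consideration have $H_M>\delta$. Let $Y\subset X_\rho$ consist of the functions $u$ with $m_Bu=0$ that vanish on $e_{M'}$ for all these strips. Its codimension is $O(L)$. We claim that
$$\|I_h(\psi u)\|_{1/2}^2\lesssim L^3|u|_\psi^2\qquad(u\in Y).\tag{5.4}$$

Put $\alpha_M=\min(1,H_M/\delta)$. If $H_M>\delta$, let $\psi_M=\psi$. Otherwise, let $\psi_M$ be $\psi$ minus one of its values on $M$. By Lemma 5.3, the arc of $\Phi(\lambda,\cdot)$ between its first and last visits to $\operatorname{supp}\psi$ has length $\lesssim\min(\delta,H_M)$. Hence $\|\psi_M\circ\Phi(\lambda,\cdot)\|_{\rm var}\lesssim\alpha_M$. We have
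$$I_h(\psi u)=\psi u+\sum_M1_{M'}\big(I_h(\psi_Mu)-\psi_Mu\big).\tag{5.5}$$

Since $m_Bu=0$, the first term satisfies
$$\|\psi u\|_*^2\lesssim|u|_{H^{1/2}(B)}^2+\delta^{-1}\|u\|_{L^2(B)}^2\lesssim|u|_{H^{1/2}(B)}^2.$$
Lemma 5.4(3),(4) give $\|1_{M'}I_h(\psi_Mu)\|_*^2\lesssim L^3\alpha_M^2\|u\|_{M'}^2$.

On $M$, the function $\psi_M$ agrees with a function $\hat\psi$ such that $\|\hat\psi\|_{L^\infty}\lesssim\alpha_M$ and $\|\hat\psi\|_*^2\lesssim\alpha_M^2H_M$. For $H_M>\delta$, take $\psi$ itself. Otherwise, multiply $\psi_M$ by a Lipschitz cut-off at scale $H_M$. Then
$$\|1_{M'}\psi_Mu\|_*\le\|\hat\psi\|_{L^\infty}\|1_{M'}u\|_*+\|\hat\psi\|_*\sup_{M'}|u|\lesssim L^{3/2}\alpha_M\|u\|_{M'} .$$
The runs $M'$ in (5.5) are disjoint. Lemma 4.1(1),(2), Lemma 5.4(2) and the definition of $Y$ now give (5.4).

*Step 3: choice of $G_\psi$.* By Auerbach's lemma, a subspace of codimension $n$ in a finite-dimensional seminormed space is the range of a projection of norm at most $n+1$. Take such a projection from $(X_\rho,|\cdot|_\psi)$ onto $Y$, and let $Z$ be its kernel. With $G_\psi=I_h(\psi Z)$, (5.4) bounds the minimum in the statement by $CL^5|u|_\psi^2$. Summation with (5.3) finishes the proof. ∎

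**Proof of Proposition 5.1.** Increase $J$ by a constant so that the support of each $\psi\in\Psi_J$ contains only one node. On that level, take $G_\psi=I_h(\psi X_\rho)$. On the other levels, use Lemma 5.5.

For $u\in X_\rho$, write $I_h(\psi u)=g_\psi+r_\psi$, where $g_\psi\in G_\psi$ is the minimizer. Then $r_\psi=0$ on level $J$, and summation over all levels gives $\sum\|r_\psi\|_{1/2}^2\lesssim L^7\|u\|_{1/2}^2$.

At the nodes, the hat functions satisfy the refinement relation $\psi=\sum_{\psi'\in\Psi_{j+1}}c_{\psi\psi'}\psi'$. It has $O(1)$ nonzero coefficients, all nonnegative, and $\sum_\psi c_{\psi\psi'}=1$. Put
$$d_\psi:=\sum_{\psi'}c_{\psi\psi'}g_{\psi'}-g_\psi=r_\psi-\sum_{\psi'}c_{\psi\psi'}r_{\psi'},\qquad d_0:=\sum_{\psi\in\Psi_0}g_\psi=u-\sum_{\psi\in\Psi_0}r_\psi .$$
Then
$$u=d_0+\sum_{j<J}\sum_{\psi\in\Psi_j}d_\psi,\qquad\|d_0\|_{1/2}^2+\sum\|d_\psi\|_{1/2}^2\lesssim L^7\|u\|_{1/2}^2 .\tag{5.6}$$

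The summands lie in the spaces
$$Y_0=\sum_{\psi\in\Psi_0}G_\psi,\qquad Y_\psi=G_\psi+\sum_{c_{\psi\psi'}>0}G_{\psi'}.$$
These do not depend on $u$ and have dimension $O(L)$. Functions in $Y_\psi$ vanish at all nodes where $\psi=0$. The supports of the spaces therefore have overlap $O(L)$. By Lemma 4.1(1),(2), $\|\sum y_i\|_{1/2}^2\lesssim L\sum\|y_i\|_{1/2}^2$ for arbitrary members $y_i$ of these spaces.

Let the columns of $\mathbf Y_i$ be a basis of the $i$-th space, and put
$$\mathbf P_\rho=\sum_i\mathbf Y_i(\mathbf Y_i^T\mathbf W\mathbf Y_i)^{-1}\mathbf Y_i^T .$$
By the additive Schwarz identity [TW05, Ch. 2], the quadratic form of $(\mathbf P_\rho|_{\rho\times\rho})^{-1}$ at $u$ is the minimum of $\sum a(y_i,y_i)$ over all decompositions $u=\sum y_i$. The two estimates above give the spectral bounds.

Finally, assign $Y_0$ to the root ball. Assign $Y_\psi$ to the ball of a cluster of the same level that contains a node with $\psi>0$. For large $C_0$, this ball contains $\Gamma\cap\operatorname{supp}\psi$. Each ball receives $O(1)$ spaces, so $\mathbf P_\rho$ is $O(L)$-local. ∎

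## 6 $\mathcal H$-matrix approximation

From now on, let $\widetilde{\mathbf W}$ be the local matrix of Proposition 3.2(a). Let $\mathbf M_\rho$ be $(\mathbf W|_{\rho\times\rho})^{-1}$, extended by zero. Proposition 5.1 and (4.5) give a polynomial $\mathfrak p$ such that
$$\mathbf M_\rho-\widetilde{\mathbf M}_\rho\ \text{ is negligible},\qquad\widetilde{\mathbf M}_\rho:=\mathfrak p(\mathbf P_\rho\widetilde{\mathbf W})\mathbf P_\rho,\qquad\deg\mathfrak p\lesssim L^5 .\tag{6.1}$$
We first identify blocks on which products of local matrices have low rank. We then use the topology of $\Gamma$ to show that few blocks fail this criterion.

### 6.1 Admissible blocks

A *chain* is a sequence of patches in which consecutive members meet. For a node $z$, let $B_z$ be the ball of the leaf cluster $\{z\}$. The integers $k$ and $R$ below will be fixed in Section 6.3.

**Definition 6.1.** A pair of clusters $(\tau,\sigma)$ is *admissible* if there is a set $\mathcal S$ of at most $kR$ patches with the following property. Every chain of at most $k$ patches that starts with some $B_z$, $z\in\tau$, and ends with some $B_{z'}$, $z'\in\sigma$, has a member in $\mathcal S$.

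**Lemma 6.2.** *Let $(\tau,\sigma)$ be admissible and $4m<k$. The block $\tau\times\sigma$ of a product of $m$ matrices, each $w$-local, has rank $O(wk^2R)$.*

**Proof.** Attach $w'=O(w)$ coordinates to each patch, and identify the node $z$ with the first coordinate of $B_z$. A $w$-local matrix acts in four steps:

1. copy nodal values to the adjacent elements;
2. apply $\mathbf Y_f^T$ to values held by elements that meet $f$;
3. apply $\mathbf X_f$ and pass each value to one such element;
4. sum at the nodes.

Each step is a block matrix whose nonzero blocks connect patches that meet. The product thus has the form $\mathbf Z_1\cdots\mathbf Z_{4m}$.

Let $\mathbf E$ be the projection onto the coordinates of $\mathcal S$, and let $\mathbf E'=\mathbf I-\mathbf E$. Then
$$\mathbf Z_1\cdots\mathbf Z_{4m}=\sum_{i=0}^{4m}(\mathbf E'\mathbf Z_1\cdots\mathbf E'\mathbf Z_i)\,\mathbf E\,(\mathbf Z_{i+1}\cdots\mathbf Z_{4m})+\mathbf E'\mathbf Z_1\cdots\mathbf E'\mathbf Z_{4m}\mathbf E' .$$
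The last term vanishes on $\tau\times\sigma$ by admissibility. Each of the other terms has rank at most $w'kR$. ∎

### 6.2 Counting inadmissible pairs

Give the elements radius $0$, and order $\mathcal F$ by increasing radius, breaking ties arbitrarily.

**Lemma 6.3.** *Each patch meets at most $D=O(L^6)$ patches that do not precede it, itself included. Consequently, for all $\mathcal X,\mathcal Y\subset\mathcal F$,*
$$|\{(f,f')\in\mathcal X\times\mathcal Y:f\cap f'\ne\emptyset\}|\le D(|\mathcal X|+|\mathcal Y|).\tag{6.2}$$

**Proof.** Distinct elements are disjoint. A patch of radius $r_0$ lies within distance $r_0$ of some element $T$. If it meets a ball or tube of radius $r\ge r_0$, then the center or axis of the latter has distance at most $2r$ from $T$.

The center of a ball is a node. By Lemma 5.2, it then lies within $Cr$ of a node of $T$. This leaves $O(1)$ balls per level.

Now fix a face $F$ and a scale $\delta$, so that $r=\Lambda\delta$. Every point of an axis over $I$ lies within $C|I|$ of a mesh vertex. For point axes, put $|I|=0$. By Lemma 5.2, the axis comes within $C(|I|+r)$ of a node of $T$. Let $C_1$ be a large constant. By Lemma 3.1(2), there are $O(L\Lambda^2)$ such axes with $|I|\le C_1r$.

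For $|I|>C_1r$, only $O(1)$ intervals of each length are possible. Fix one. If $T\subset F$, put $X=\overline T$. Otherwise, a shortest path from the axis to $T$ leaves $F$ through one of the finitely many sides of $F$, and we let $X$ be that side. In either case the axis comes within $Cr$ of the convex set $X$.

The mesh edge carrying the axis spans $3I$ and does not cross $X$. Over $3I$, it therefore passes above or below $X$. Consider two such edges above $X$. At some abscissa in $2I$, the upper one has vertical distance $O(r)$ from $X$, and the lower one lies in between. By (3.1), their heights at the midpoint of $I$ differ by $O(r)$. The same holds below $X$. This leaves $O(\Lambda)$ bundles for each $I$.

There are thus $O(L\Lambda^2)=O(L^5)$ tubes per scale, and there are $O(L)$ scales. To obtain (6.2), charge each pair to its earlier member. ∎

Call two distinct patches *linked* if there are $R$ chains of at most $k$ patches each, no two with a common member, whose first members meet one of the two patches and whose last members meet the other.

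We use [FJTW12, Theorem 1.1]. For each $t$ there are constants $f(t)$ and $h(t)$ such that every graph with $m$ vertices and average degree at least $f(t)$ contains a model of a $K_t$-minor with at most $h(t)\log m$ vertices.

**Proposition 6.4.** *There is a constant $C$, depending only on the genus of $\Gamma$, with the following property. If $\mathcal A\subset\mathcal F$ has $m\ge2$ members and $R\ge CkD\log^2m$, then $\mathcal A$ contains at most $CmkD\log^2m$ linked pairs.*

**Proof.** Choose $t$ so that $K_t$ does not embed in $\Gamma$. By the cited theorem, there is $s=O(\log m)$ such that every graph with at most $m$ vertices and average degree at least $f(t)$ has a subgraph that contains a $K_t$-minor and has at most $s$ vertices and $s$ edges. We may assume $R\ge n_0:=8kDs^2$.

*Step 1: obstructions.* For each linked pair $e$, fix $R$ chains as in the definition. Say that $A\in\mathcal A\setminus e$ *obstructs* $e$ if it meets more than $R/(4s^2)$ of these chains. If $n$ patches obstruct $e$, then (6.2) gives
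$$\frac{nR}{4s^2}\le D(n+kR).$$
Hence $n\le n_0$.

*Step 2: sampling.* Select each member of $\mathcal A$ independently with probability $\vartheta=1/(2n_0+4D)$. Keep a linked pair $e=\{A,B\}$ if

- $A$ and $B$ are disjoint and both are selected,
- no patch that obstructs $e$ is selected, and
- neither $A$ nor $B$ meets a selected patch that comes later in the order.

A linked pair of disjoint patches is kept with probability at least $\vartheta^2/2$. At most $Dm$ pairs in $\mathcal A$ are not disjoint.

Suppose that there are more than $Dm+2f(t)m/\vartheta$ linked pairs. Then, in some outcome, the number of kept pairs exceeds $f(t)$ times the number of selected patches. The kept pairs therefore contain a graph $G_0$ with a $K_t$-minor, at most $s$ vertices, at most $s$ edges, and no isolated vertex. Its vertices are pairwise disjoint patches, and none of them obstructs an edge of $G_0$.

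*Step 3: choosing chains.* For each edge of $G_0$, choose one of its $R$ chains uniformly and independently. The chain of $e$ meets a given vertex outside $e$ with probability at most $1/(4s^2)$. By (6.2), the chains of two different edges meet with probability at most
$$\frac{2DkR}{R^2}\le\frac1{4s^2}.$$
By a union bound, some choice avoids all these events.

*Step 4: drawing the minor.* For each edge $\{A,B\}$, draw a polygonal arc from a point of $A$ to a point of $B$ inside the union of its chain. In each vertex patch, draw a polygonal tree through the endpoints chosen there. The trees are pairwise disjoint, and so are the arcs. Each arc meets only the trees of its own two vertices, and we shorten it until it meets them only at its ends.

Thus $G_0$, and with it $K_t$, is a minor of a graph embedded in $\Gamma$. This is a contradiction. The number of linked pairs is therefore at most $Dm+2f(t)m/\vartheta\lesssim mkDs^2$. ∎

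### 6.3 The block partition

**Proof of Theorem 2.3, bounds (2.3) and part (1).** Put $k=8\deg\mathfrak p+13=O(L^5)$, with $\mathfrak p$ from (6.1). Put $R=\lceil CkDL^2\rceil=O(L^{13})$. There are $O(NL)$ clusters, so for large $C$ Proposition 6.4 applies to every family of cluster balls.

Start with the pair $(\mathcal I,\mathcal I)$. Whenever a pair is not admissible, split the cluster with more nodes into its sons, choosing either one in case of a tie. A pair containing a singleton is admissible, so the process ends. Let $P$ be the resulting partition into admissible blocks.

If $(\tau,\sigma)$ is not admissible and $\tau\ne\sigma$, then $B_\tau$ and $B_\sigma$ are linked. To see this, take a maximal family of chains as in Definition 6.1 with no common members. If it had fewer than $R$ chains, their members would form a set $\mathcal S$ as required there. Moreover, $B_z$ meets $B_\tau$ for every $z\in\tau$.

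For a power of two $n\le N$, consider the inadmissible pairs that occur in the process and satisfy $n\le\max(|\tau|,|\sigma|)<2n$. We always split the larger cluster. Hence each of $\tau$ and $\sigma$ is the root or has a father with at least $n$ nodes. There are $O(LN/n)$ such clusters. By Proposition 6.4, there are $O(L^{14}N/n)$ such pairs.

Each of these pairs produces at most eight blocks of $P$, all with $|\tau|+|\sigma|<4n$. Summing over the $O(L)$ values of $n$ gives the first bound in (2.3).

Each of the matrices
$$\widetilde{\mathbf W},\qquad\widetilde{\mathbf M}_\rho,\qquad\widetilde{\mathbf W}-\widetilde{\mathbf W}\widetilde{\mathbf M}_\rho\widetilde{\mathbf W}\tag{6.3}$$
is a linear combination of $O(k)$ products of at most $2\deg\mathfrak p+3$ matrices that are $O(L^2)$-local. By Lemma 6.2, each has blockwise rank
$$r=O(L^2k^3R)=O(L^{30}).$$
Proposition 3.2(a) and (6.1) now give part (1). ∎

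## 7 $\mathcal H$-Cholesky decomposition

As in [Beb07, FMP17], we express the blocks of the Cholesky factor through Schur complements. These have already been approximated in (6.3), because Proposition 5.1 holds for every subset $\rho$.

**Proof of Theorem 2.3(2).** We may assume $r\ge kR$. Let $\tau\times\sigma\in P$.

If $\tau$ and $\sigma$ intersect, one contains the other. For each $z\in\tau\cap\sigma$, the single patch $B_z$ is a chain as in Definition 6.1. Thus $\min(|\tau|,|\sigma|)\le kR$, and we keep this block of $\mathbf C$ unchanged. If $\tau$ precedes $\sigma$, the block is zero.

Now let $\sigma$ precede $\tau$, and let $\rho$ be the set of nodes numbered before $\sigma$. For $\rho=\emptyset$, put $\mathbf M_\rho=\widetilde{\mathbf M}_\rho=0$. Comparing blocks in $\mathbf W=\mathbf C\mathbf C^T$ gives
$$\mathbf C|_{\tau\times\sigma}=(\mathbf W-\mathbf W\mathbf M_\rho\mathbf W)|_{\tau\times\sigma}\,(\mathbf C|_{\sigma\times\sigma})^{-T}.$$
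Define $\mathbf C_{\mathcal H}|_{\tau\times\sigma}$ by replacing the first factor with the corresponding block of the last matrix in (6.3). The result has rank at most $r$.

Since $\sigma$ is an interval, $(\mathbf C|_{\sigma\times\sigma})^{-1}$ is a diagonal block of $\mathbf C^{-1}$. Its norm is $\lesssim h_0^{-1}$ by (2.2). The error in each block is therefore negligible. The spectral norm of $\mathbf C-\mathbf C_{\mathcal H}$ is at most $N$ times its largest entry, so it is negligible too. Finally, $\|\mathbf C\|_2\lesssim h_0^{-1}$ shows that $\mathbf W-\mathbf C_{\mathcal H}\mathbf C_{\mathcal H}^T$ is negligible. ∎
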